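# A nearly tight trade-off between total completion time and maximum machine cost under arbitrary assignment costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parallel machine scheduling in which every job-machine pair has an arbitrary non-negative assignment cost. The objectives are the total completion time and the maximum cost incurred on any machine. For unrelated machines, any feasible cost budget $B$ and any fixed $\varepsilon\in(0,1/16]$, we give a randomized polynomial-time algorithm that incurs cost $O(\log(1/\varepsilon))B$ on each machine. Its expected total completion time is at most $1+\varepsilon$ times the best attainable within budget $B$. For every sufficiently small fixed $\varepsilon$, a cost factor of $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ is necessary unless NP $\subseteq$ BPP. For the lexicographic problem on identical machines with distinct processing times, we attain this lower bound. In that case we also show, under the same assumption, that the best cost factor for $n$ jobs is $\Theta(\log n/\log\log n)$ when the total completion time must be exactly optimal.

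*Keywords:* Bi-criteria scheduling; Maximum machine cost; Total completion time; Budgeted matching; Hardness of approximation

## 1. Introduction

An organization that distributes orders over plants, or cases over professionals, has two concerns. Its customers want their work finished early, and no plant or professional should carry too much of the cost. The cost of a task depends on who performs it and may have little to do with its duration. It is then natural to ask how much customer service must be given up to keep the costs balanced.

Leung, Lee, and Pinedo (2012) studied the complexity of scheduling with such assignment costs. Lee et al. (2014) considered minimizing the maximum machine cost among the schedules of minimum total completion time. They sought $(\alpha,\beta)$-approximations, where $\alpha$ refers to the total completion time and $\beta$ to the cost. On $m$ identical machines they obtained $(1,2-1/m)$ for additive costs, and Li (2026) improved this to an approximation scheme. Lee et al. closed by asking what can be achieved when both $\alpha$ and $\beta$ exceed one.

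On unrelated machines, Shmoys and Tardos (1993) obtained the ratios $(1,2)$ when the cost of an assignment equals its processing time. Their rounding uses the fact that one ordering of the jobs on a machine serves both objectives. With arbitrary costs there is no such ordering.

A second line of research concerns matchings with budget constraints. It is relevant because minimizing total completion time is a matching problem (Horn, 1973; Bruno, Coffman, & Sethi, 1974). Grandoni, Ravi, Singh, and Zenklusen (2014) handle a fixed number of budgets. Chekuri, Vondrák, and Zenklusen (2011) obtain nearly optimal weight, with a violation factor logarithmic in the number of budgets. Mastrolilli and Stamoulis (2014) obtain constant factors in both criteria for cardinality bounds on disjoint edge classes. Bamas, Li, and Rohwedder (2025) find bipartite perfect matchings with polylogarithmic violation in quasi-polynomial time.

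A third line concerns bag constraints, under which jobs from the same bag must go to different machines. Das and Wiese (2017) proved that minimizing the makespan with bags and eligibility restrictions is hard to approximate within $(\log n)^{1/4-\delta}$, assuming that NP has no randomized quasi-polynomial algorithms.

We answer the question of Lee et al. for these two objectives and arbitrary costs, up to a factor $O(\log\log(1/\varepsilon))$. Write $\Lambda(x)=\ln x/\ln\ln x$ for $x\ge16$.

1. On unrelated machines there is a randomized polynomial-time $(1+\varepsilon,O(\log(1/\varepsilon)))$-approximation for every fixed $\varepsilon\in(0,1/16]$. The cost factor does not depend on the size of the instance. A corresponding guarantee holds in expectation for every feasible cost budget (Theorem 2 and Corollary 1).
2. Unless NP $\subseteq$ BPP, a polynomial-time algorithm needs $\beta=\Omega(\Lambda(1/\varepsilon))$ when $\alpha=1+\varepsilon$ for a small fixed $\varepsilon$, and $\beta=\Omega(\Lambda(n))$ when $\alpha=1$. This holds even on identical machines with distinct processing times (Theorem 4).
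3. On identical machines with distinct processing times, randomized algorithms attain both lower bounds up to constant factors (Theorem 3).

The first result rests on a theorem about budgeted matchings in general graphs (Theorem 1). The reduction behind the second also gives the optimal NP-hardness factor, up to a constant, for the problem of Das and Wiese (Corollary 2).

Section 2 defines the problem. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 compares the results and states what remains open.

## 2. Problem description

There is a set $J$ of $n$ jobs and a set $M$ of $m$ machines. On machine $i$, job $j$ takes time $p_{ij}>0$ and incurs cost $c_{ij}\ge0$. The machines are *identical* if $p_{ij}=p_j$; the costs may still depend on the machine. All data are rational, $|I|$ is the input length, and $[k]=\{1,\dots,k\}$.

A schedule is a map $\sigma:J\to M$. Each machine processes its jobs nonpreemptively in Shortest-Processing-Time (SPT) order. Let $C_j(\sigma)$ be the completion time of job $j$, and let
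$$F(\sigma)=\sum_j C_j(\sigma),\qquad MMC(\sigma)=\max_{i\in M}\sum_{j:\sigma(j)=i}c_{ij}.$$
We use the same notation for schedules of a subset of the jobs.

For a budget $B>0$, let $F^*(B)=\min\{F(\sigma):MMC(\sigma)\le B\}$, which is infinite if no schedule meets the budget. Let $F^*$ be the unconstrained minimum of $F$. Problem LEX$(\sum C_j,MMC)$ asks for
$$MMC^*=\min\{MMC(\sigma):F(\sigma)=F^*\}.$$
An $(\alpha,\beta)$-approximation returns a schedule with $F(\sigma)\le\alpha F^*$ and $MMC(\sigma)\le\beta\,MMC^*$. A randomized approximation must do so with probability at least $2/3$.

We use three standard facts.

*Slots.* Slot $(i,k)$ is the $k$th position from the end on machine $i$. Job $j$ contributes $kp_{ij}$ to $F$ when it occupies this slot. Hence $F^*$ can be computed by solving an assignment problem. If jobs are assigned to distinct slots, possibly with gaps, the resulting schedule has total completion time at most $\sum kp_{ij}$.

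*An integral formula.* Suppose machine $i$ processes the set $A$, and let $n_A(t)=|\{j\in A:p_{ij}>t\}|$. The $k$th longest job has coefficient $k$, so the total completion time on the machine is
$$f_i(A)=\int_0^\infty \frac{n_A(t)(n_A(t)+1)}{2}\,dt.\tag{1}$$

*Ranks.* On identical machines, the $m$ longest jobs form a rank, the next $m$ form another, and so on. If the processing times are distinct, then $F(\sigma)=F^*$ if and only if no machine receives two jobs of the same rank; see, for example, Li (2026).

## 3. Total completion time and maximum machine cost

Both algorithms in this section first compute a *reserve schedule* that is within a constant factor in both objectives. They then build a more accurate schedule for a subset of the jobs and send the other jobs to their reserve machines. The reserve schedule comes from standard iterative relaxation (Lau, Ravi, & Singh, 2011).

**Lemma 1.** *If $F^*(B)$ is finite, a schedule $\sigma_0$ with $F(\sigma_0)\le5F^*(B)$ and $MMC(\sigma_0)\le5B$ can be found in polynomial time.*

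**Proof.** Introduce variables $x_{ijk}\ge0$ for $k\in[n]$ and for the pairs with $c_{ij}\le B$. Minimize $\sum kp_{ij}x_{ijk}$ subject to
$$\sum_{i,k}x_{ijk}=1,\qquad \sum_jx_{ijk}\le1,\qquad \sum_{j,k}c_{ij}x_{ijk}\le B$$
for each job, slot and machine, respectively. The optimal value is at most $F^*(B)$.

Repeat the following steps. Compute an optimal extreme point, fix all variables of value $0$ or $1$, and delete every slot or machine constraint that has at most four unfixed variables.

Suppose an iteration with $s>0$ unfixed variables fixes nothing and deletes nothing. Then all $s$ variables are fractional. A job constraint containing one of them contains at least two, and every other remaining constraint contains at least five. Each variable occurs in at most one constraint of each kind. Thus at most $s/2+s/5+s/5<s$ constraints involve these variables, which is impossible at an extreme point.

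The process therefore reaches an integral solution after polynomially many iterations, and the objective value never increases. Each slot receives at most five jobs, and each machine has cost at most $5B$. Process the jobs of each machine in non-increasing order of slot index. A job with slot index $k$ is then at most $5k$th from the end, which gives the bound on $F$. □

**Lemma 2.** *Let $\sigma'$ schedule a subset $J'\subseteq J$, and let $\sigma$ extend it by assigning each $j\notin J'$ to $\sigma_0(j)$. Then $MMC(\sigma)\le MMC(\sigma')+5B$ and, for every $\eta>0$,*
$$F(\sigma)\le(1+\eta)F(\sigma')+\Big(1+\frac1\eta\Big)\sum_{j\notin J'}C_j(\sigma_0).$$

**Proof.** The cost bound is immediate. For $x,y\ge0$ we have $xy\le\eta x^2/2+y^2/(2\eta)$, so
$$\frac{(x+y)(x+y+1)}2\le(1+\eta)\frac{x(x+1)}2+\Big(1+\frac1\eta\Big)\frac{y(y+1)}2.$$
Let $A$ be the set of jobs that $\sigma'$ assigns to machine $i$, and let $A'$ be the set of jobs added to it. By (1),
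$$f_i(A\cup A')\le(1+\eta)f_i(A)+(1+1/\eta)f_i(A').$$
Deleting jobs from $\sigma_0$ delays no other job, so $f_i(A')\le\sum_{j\in A'}C_j(\sigma_0)$. Summing over the machines proves the lemma. □

### 3.1. Matchings with budgets

Let $G=(V,E)$ be a graph with $\nu\ge2$ vertices and edge weights $w\ge0$. We are given functions $a_i:E\to[0,1]$, called *budgets*. Each edge $e$ has $a_i(e)>0$ for at most $\Delta\ge1$ indices $i$. Weights and budgets extend to edge sets by summation. A matching $S$ is *feasible* if $a_i(S)\le1$ for every $i$. Let $W^*$ be the maximum weight of a feasible matching.

We improve a matching by short random exchanges. Geometric convergence under such exchanges was used by Pettie and Sanders (2004) for matchings without budgets. Bamas et al. (2025) augment along paths that respect budgets and add up the violations over the rounds.

Here a linear program chooses the distribution of the next exchange, so that each budget is spent at an expected rate of at most $1/\nu$ per round. A budget that has been charged too much is closed. We will show that this happens too rarely to exclude much of an optimal matching.

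Fix $\delta\in(0,1]$, and let $L=\lceil6/\delta\rceil$ and $\tau=\lceil\ln(3/\delta)\rceil$. Given a matching $N$, a *patch* is a matching $P=\{u_1v_1,\dots,u_sv_s\}$ with $1\le s\le L$ such that $v_tu_{t+1}\in N$ for all $t<s$ and
$$\sum_{e\in P}\lfloor La_i(e)\rfloor\le L\quad\text{for every }i.\tag{2}$$
Condition (2) holds for every subset of a feasible matching, and for a patch it implies $a_i(P)\le2$. The rounding in (2) is needed only for the running time.

To *apply* $P$, delete from $N$ every edge that shares a vertex with $P$, and then add $P$. The result is a matching, and the weight changes by
$$g_N(P)=w(P)-w(\{f\in N:f\text{ shares a vertex with }P\}).$$

**Patch Sampling**$(\delta,\beta)$

1. Set $N:=\emptyset$, and set $h_i:=0$ for every budget $i$.
2. Repeat $\nu\tau$ times:

   (a) Call budget $i$ *closed* if $h_i\ge\beta$. Call an edge $e$ *open* if $a_i(e)=0$ for every closed $i$.

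   (b) Solve the following program over the patches that consist of open edges:
   $$\max\Big\{\sum_Pg_N(P)y_P:\ \sum_Py_P\le1,\ \ \sum_Pa_i(P)y_P\le\frac1\nu\ \text{ for all } i,\ \ y\ge0\Big\}.\tag{3}$$

   (c) Draw patch $P$ with probability $y_P$, and no patch with the remaining probability.

   (d) If $P$ was drawn, apply it and set $h_i:=h_i+a_i(P)$ for every $i$.
3. Return $N$.

The analysis needs two lemmas. The first is a version of the standard decomposition into short augmentations.

**Lemma 3.** *Let $N$ be any matching. Every feasible matching $S$ can be partitioned into patches $P_1,\dots,P_r$ such that*
$$\sum_{t=1}^r g_N(P_t)\ge w(S)-(1+2/L)\,w(N).$$

**Proof.** Call an edge of $N$ a *link* if its ends are covered by two different edges of $S$. The links and $S$ form vertex-disjoint alternating paths and cycles.

In every cycle with more than $L$ edges of $S$, cut a lightest link. Then, in every path, number the links consecutively and cut a lightest one of the $L$ residue classes modulo $L$. Each of these two steps cuts weight at most $w(N)/L$.

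Every remaining component contains at most $L$ edges of $S$, and these edges form a patch. A cut link meets at most two of the patches, and every other edge of $N$ meets at most one. Summing the gains gives the inequality. □

**Lemma 4.** *If $\beta\ge\tau$, then each budget $i$ reaches $h_i\ge\beta$ with probability at most $(\mathrm e\tau/\beta)^{\beta/2}$.*

**Proof.** Let $Z$ be half the increase of $h_i$ in one round. Then $0\le Z\le1$. By (3), the expectation of $Z$ given the earlier rounds is at most $1/(2\nu)$. For $\theta=\beta/\tau\ge1$, convexity gives $\theta^Z\le1+(\theta-1)Z$. Hence the conditional expectation of $\theta^Z$ is at most $\exp(\theta/(2\nu))$.

After $\nu\tau$ rounds we obtain $\mathbb E[\theta^{h_i/2}]\le\mathrm e^{\beta/2}$. Since $h_i$ never decreases, Markov's inequality proves the claim. □

**Theorem 1.** *Suppose that $\beta\ge\tau$ and $\Delta(\mathrm e\tau/\beta)^{\beta/2}\le\delta/3$. Then* **Patch Sampling** *returns a matching $N$ with*
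$$a_i(N)\le\beta+2\ \text{ for every } i,\qquad \mathbb E[w(N)]\ge(1-\delta)W^*.$$
*It runs in time $|I|^{O(1/\delta)}$. If $\Delta=1$, it can be implemented in time $2^{O(\delta^{-1}\log(2/\delta))}|I|^{O(1)}$.*

**Proof.** The counter $h_i$ increases only while it is below $\beta$, and then by at most $2$. Every edge of $N$ was charged when it was added. Thus $a_i(N)\le h_i\le\beta+2$.

Fix a feasible matching $S^*$ of weight $W^*$. After $t$ rounds, let $N_t$ be the current matching and $S_t$ the set of open edges of $S^*$. By Lemma 4 and a union bound, each fixed edge is open with probability at least $1-\delta/3$. Therefore
$$\mathbb E[w(S_t)]\ge(1-\delta/3)W^*.$$

Apply Lemma 3 to $N_t$ and $S_t$, and give each resulting patch the value $y_P=1/\nu$. There are at most $\nu$ patches, and they partition a feasible matching. Hence $y$ is feasible for (3). Put $\kappa=1+2/L$ and $W_t=\mathbb E[w(N_t)]$. It follows that
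$$W_{t+1}\ge W_t+\frac{(1-\delta/3)W^*-\kappa W_t}{\nu}.$$

With $\overline W=(1-\delta/3)W^*/\kappa$, this reads $\overline W-W_{t+1}\le(1-\kappa/\nu)(\overline W-W_t)$. Since $W_0=0$ and $1\le\kappa\le1+\delta/3<\nu$,
$$W_{\nu\tau}\ge(1-\mathrm e^{-\tau})\overline W\ge(1-\delta/3)^3W^*\ge(1-\delta)W^*.$$

Program (3) has $\nu^{O(L)}$ variables and can be written out explicitly. The faster implementation for $\Delta=1$ is given in Appendix A. □

The condition of Theorem 1 holds for $\beta=5\tau+4\ln\Delta$, because $(\mathrm e/5)^{\beta/2}\le\mathrm e^{-\beta/4}$. For fixed $\delta$ and large $\Delta$, it also holds for some $\beta=O(\Lambda(\Delta))$. Thus, for fixed $\delta$, any $k\ge16$ budgets can be met within a factor $O(\log k/\log\log k)$.

### 3.2. Unrelated machines with arbitrary costs

We charge each job a penalty for using its reserve machine. The weight of a job-slot pair is the penalty saved, less the contribution of the job in that slot.

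**Algorithm A1**$(B,\varepsilon)$

1. Compute $\sigma_0$ by Lemma 1. Stop if its linear program is infeasible.
2. Set $\eta:=\varepsilon/2$, $\delta:=\varepsilon^2/30$, and $\rho_j:=(1+1/\eta)C_j(\sigma_0)$ for each job $j$.
3. Form a bipartite graph on the jobs and the slots $(i,k)$, $k\in[n]$. The pair $(j,(i,k))$ has weight $\rho_j-(1+\eta)kp_{ij}$. It is an edge if this weight is non-negative and $c_{ij}\le B$.
4. Let this edge use the amount $c_{ij}/B$ of budget $i$ and nothing of any other budget.
5. Call **Patch Sampling**$(\delta,5\tau)$, where $\tau=\lceil\ln(3/\delta)\rceil$, to obtain a matching $N$.
6. Assign each matched job to the machine of its slot, and each other job $j$ to $\sigma_0(j)$.

**Theorem 2.** *Let $0<\varepsilon\le1$, and suppose that $F^*(B)$ is finite. On unrelated machines with arbitrary non-negative costs, Algorithm* **A1** *returns a schedule $\sigma$ with*
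$$\mathbb E[F(\sigma)]\le(1+\varepsilon)F^*(B),\qquad MMC(\sigma)\le\big(10\ln(1/\varepsilon)+35\big)B.$$
*The cost bound holds in every run. The running time is $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}|I|^{O(1)}$.*

**Proof.** Theorem 1 applies with $\Delta=1$. Together with Lemma 2, it gives $MMC(\sigma)\le(5\tau+7)B$. The cost bound follows from $\tau\le2\ln(1/\varepsilon)+5.5$. The running time also follows from Theorem 1.

Let $\Pi=\sum_j\rho_j$. By Lemma 1, $\Pi\le15F^*(B)/\varepsilon$. By Lemma 2,
$$F(\sigma)\le(1+\eta)\sum_{(j,(i,k))\in N}kp_{ij}+\sum_{j\text{ unmatched}}\rho_j=\Pi-w(N).$$

Take the job-slot pairs of a schedule attaining $F^*(B)$ and discard those of negative weight. The remaining pairs form a feasible matching, so $W^*\ge\Pi-(1+\eta)F^*(B)$. Also $W^*\le\Pi$. Therefore
$$\mathbb E[F(\sigma)]\le\Pi-(1-\delta)W^*\le(1+\eta)F^*(B)+\delta\Pi\le(1+\varepsilon)F^*(B).\qquad\square$$

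**Corollary 1.** *For every fixed $\varepsilon\in(0,1]$, LEX$(\sum C_j,MMC)$ on unrelated machines has a randomized polynomial-time $(1+\varepsilon,\ 20\ln(1/\varepsilon)+84)$-approximation.*

**Proof.** An assignment problem restricted to pairs of cost zero detects and solves the case $MMC^*=0$. Otherwise $c_{\min}\le MMC^*\le nc_{\max}$, where $c_{\min}$ and $c_{\max}$ are the smallest and largest positive costs.

For each $B=2^rc_{\min}$ with $0\le r\le\lceil\log_2(nc_{\max}/c_{\min})\rceil$, run **A1**$(B,\varepsilon/2)$ twice. Among the outputs with $F\le(1+\varepsilon)F^*$, return one of least maximum machine cost.

One of these budgets satisfies $MMC^*\le B<2MMC^*$, and hence $F^*(B)=F^*$. For this budget, $F(\sigma)-F^*$ is non-negative and has expectation at most $\varepsilon F^*/2$. By Markov's inequality, at least one of its two runs qualifies with probability at least $3/4$. The cost factor is at most $2(10\ln(2/\varepsilon)+35)$. □

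### 3.3. The special case of identical machines and distinct processing times

In this case the ranks are fixed and can be rounded independently, in the manner of Raghavan and Thompson (1987). Combined with the reserve schedule, this gives a smaller cost factor.

**Algorithm A2**$(B,\beta)$

1. Compute $\sigma_0$ by Lemma 1. Find $x\ge0$, with $x_{ij}=0$ whenever $c_{ij}>B$, such that
$$\sum_ix_{ij}=1,\qquad\sum_{j\in R}x_{ij}\le1,\qquad\sum_jc_{ij}x_{ij}\le B$$
for all jobs $j$, machines $i$ and ranks $R$. Stop if either linear program is infeasible.
2. For each rank, write its part of $x$ as a convex combination of assignments of its jobs to distinct machines. Draw one assignment for each rank independently. Call the resulting schedule $\sigma_1$.
3. Mark job $j$ if the jobs of other ranks on machine $\sigma_1(j)$ have total cost at least $\beta B$.
4. Move every marked job $j$ to $\sigma_0(j)$.

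**Theorem 3.** *Let $n\ge16$ and $0\le\varepsilon\le1/16$, with $1/0=\infty$. On identical machines with distinct processing times and arbitrary non-negative costs, LEX$(\sum C_j,MMC)$ has a randomized*
$$\big(1+\varepsilon,\ O(\Lambda(\min\{n,1/\varepsilon\}))\big)\text{-approximation}$$
*that runs in time $|I|^{O(1)}$.*

**Proof.** Let $\beta\ge3$ be the least integer with $(\mathrm e/\beta)^\beta\le\max\{\varepsilon^2/120,\,1/(2n)\}$. Then $\beta=O(\Lambda(\min\{n,1/\varepsilon\}))$.

Suppose $B\ge MMC^*$. Both linear programs are then feasible, and $F(\sigma_0)\le5F^*$. Step 2 takes polynomial time by the integrality of the bipartite matching polytope, and $F(\sigma_1)=F^*$. A machine with an unmarked job has cost at most $(\beta+1)B$ in $\sigma_1$. Hence the final schedule $\sigma$ has $MMC(\sigma)\le(\beta+6)B$.

Condition on $\sigma_1(j)=i$. The contributions of the other ranks to the cost of machine $i$, divided by $B$, are independent variables in $[0,1]$ with total expectation at most one. By the Chernoff bound, $j$ is marked with probability at most $(\mathrm e/\beta)^\beta$. There are two cases.

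*Case 1:* $(\mathrm e/\beta)^\beta\le1/(2n)$. With probability at least $1/2$, no job is marked and $F(\sigma)=F^*$.

*Case 2:* $(\mathrm e/\beta)^\beta\le\varepsilon^2/120$. Lemma 2 with $\eta=\varepsilon/4$ gives
$$\mathbb E[F(\sigma)]\le\Big(1+\frac\varepsilon4\Big)F^*+\frac6\varepsilon\cdot\frac{\varepsilon^2}{120}\cdot5F^*=\Big(1+\frac\varepsilon2\Big)F^*.$$

In both cases $F(\sigma)\le(1+\varepsilon)F^*$ with probability at least $1/2$. The search over $B$ in Corollary 1 completes the proof. □

## 4. Lower bounds

We reduce from Label Cover. An instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma=\mathbb Z_q$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies $e=uv$, where $u\in U$ and $v\in V$, if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges satisfied by one labeling. Let $d$ be the maximum degree.

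We use the following published results.

**(R1)** For every fixed $s\in(0,1/2)$, it is NP-hard to distinguish value $1$ from value at most $s$ on instances with $q,d\le(1/s)^{O(1)}$. The constant in the exponent is absolute. This follows from the PCP theorem (Arora et al., 1998), in the bounded-occurrence form of Feige (1998), and parallel repetition (Raz, 1998).

**(R2)** It is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-4}$ on instances of size $N$ with $q,|E|\le N$ (Dinur & Steurer, 2014, Corollary 1.4). Their games allow edge weights and partial maps. Both can be removed by taking polynomially many parallel copies of each edge and sending undefined values to a new label that depends on the copy. This changes the value by only an inverse polynomial amount.

**(R3)** Given a finite set $X$, an integer $\gamma\ge1$ and $\theta\in(0,1)$, one can construct, deterministically and in time $(|X|\gamma/\theta)^{O(1)}$, a subset of $X^\gamma$ that meets every product set of size at least $\theta|X|^\gamma$ (Linial, Luby, Saks, & Zuckerman, 1997).

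Letting mutually inconsistent labels share a resource is an idea from hardness proofs for congestion minimization. In particular, Chuzhoy, Guruswami, Khanna, and Talwar (2007) obtain a factor $\Omega(\log n/\log\log n)$ for directed routing, under a stronger assumption than P $\ne$ NP. We need a reduction that takes polynomial time and remains valid for nearly optimal schedules.

### 4.1. A selection problem

A *selection system* consists of variables with labels in $\Sigma$ and a list of *tests*. A test is a set of pairs $(z,a)$, where $z$ is a variable and $a\in\Sigma$, in which **no variable occurs twice**. Under a partial labeling, a pair $(z,a)$ is *selected* if $z$ has label $a$. The *load* of a test is its number of selected pairs.

**Lemma 5.** *Let $\gamma\ge2$ be a power of two. From a Label Cover instance one can compute an integer $Q$ with $\max\{d,q\}\le Q\le(dq\gamma^\gamma)^{O(1)}$ and a selection system, in time $(|E|Q)^{O(1)}$, with the following properties.*

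*(i) There are at most $|E|Q$ variables and at most $|E|Q$ tests. Each test has at most $Q$ pairs, and each variable occurs in at most $Q$ tests.*

*(ii) If the value is $1$, some labeling of all the variables gives every test load at most $1$.*

*(iii) If the value is less than $1/(64\gamma^3)$, every partial labeling with all loads below $\gamma$ leaves at least $|E|/(2d)$ variables unlabeled.*

**Proof.** The variables are the triples $(u,r,t)\in U\times[\gamma]\times\Sigma$. They are copies of the vertices of $U$.

Let $\mathcal H$ be a family of $(q\gamma)^{O(1)}$ maps $\Sigma\to[\gamma]$ whose values, for a random member, are uniform and pairwise independent. Truncated affine maps over a field of characteristic two form such a family.

For $v\in V$, let $E_v$ be the set of edges at $v$ and let $X_v=E_v\times\Sigma$. By (R3), construct $\mathcal K_v\subseteq X_v^\gamma$ meeting every product of $\gamma$ sets that each have density at least $1/(8\gamma^2)$ in $X_v$. There are two types of tests.

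*Type I.* For each $u\in U$, $r\in[\gamma]$ and $h\in\Sigma$, include
$$\{((u,r,t),\,t+h):t\in\Sigma\}.$$

*Type II.* For each $v\in V$, $H\in\mathcal H$ and $((e_1,h_1),\dots,(e_\gamma,h_\gamma))\in\mathcal K_v$, write $e_r=u_rv$ and include
$$\{((u_r,r,t),\,t+h_r):\ r\in[\gamma],\ t\in\Sigma,\ H(\pi_{e_r}(t+h_r))=r\}.$$

No variable occurs twice in a test. A test has at most $\gamma q$ pairs, and a variable occurs in at most $q+d|\mathcal H|\max_v|\mathcal K_v|$ tests. Since $|\mathcal K_v|\le(dq\gamma^\gamma)^{O(1)}$, property (i) and the time bound hold when $Q$ is a sufficiently large fixed power of $dq\gamma^\gamma$.

For (ii), take a labeling $\ell$ that satisfies every edge, and give $(u,r,t)$ the label $\ell(u)$. A type I test has exactly one selected pair. In a type II test, a selected pair must have $t+h_r=\ell(u_r)$, and hence $r=H(\ell(v))$. This determines both $r$ and $t$.

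For (iii), let $s$ be the value. Suppose that all loads are below $\gamma$ and that fewer than $|E|/(2d)$ variables are unlabeled. Call $u\in U$ *complete* if all its copies are labeled. More than half of the edges have a complete end in $U$.

If the type I test $(u,r,h)$ has a selected pair, choose one and let $\ell_{r,h}(u)$ be its label. Otherwise leave $\ell_{r,h}(u)$ undefined. For a complete $u$ and a fixed $r$, there are $q$ selected pairs, distributed over $q$ type I tests with fewer than $\gamma$ in each. Hence $\ell_{r,h}(u)$ is defined for at least $q/\gamma$ values of $h$.

Let $D_{v,r}(b)$ be the fraction of pairs $(e,h)\in X_v$, with $e=uv$, for which $\ell_{r,h}(u)$ is defined and $\pi_e(\ell_{r,h}(u))=b$. Let $\lambda_{v,r}=\max_bD_{v,r}(b)$. Let $\kappa_v$ be the fraction of edges in $E_v$ with a complete end. Then
$$\sum_bD_{v,r}(b)\ge\kappa_v/\gamma.$$

Choose $v$ with probability $|E_v|/|E|$. Since $\mathbb E[\kappa_v]>1/2$, we have $\kappa_v\ge1/4$ with probability at least $1/3$.

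Next fix $r$, and label each vertex of $V$ with a label attaining $\lambda_{v,r}$. Together with any $\ell_{r,h}$, this satisfies at most a fraction $s$ of the edges. Averaging over $h$ gives $\mathbb E[\lambda_{v,r}]\le s$. By Markov's inequality, $\sum_r\lambda_{v,r}>4\gamma s$ with probability at most $1/4$. We can therefore fix a vertex $v$ with
$$\kappa_v\ge\tfrac14,\qquad\sum_r\lambda_{v,r}\le4\gamma s.$$

For a random $H\in\mathcal H$, let $Y_r=\sum_{b:H(b)=r}D_{v,r}(b)$. Its mean $\mu_r$ is at least $1/(4\gamma^2)$. By pairwise independence, its variance is at most $\sum_bD_{v,r}(b)^2/\gamma\le\lambda_{v,r}\mu_r$. Chebyshev's inequality gives
$$\sum_r\Pr[Y_r<\mu_r/2]\le\sum_r\frac{4\lambda_{v,r}}{\mu_r}\le64\gamma^3s<1.$$
Thus some $H$ has $Y_r\ge1/(8\gamma^2)$ for every $r$.

For this $H$, let $G_r$ consist of the pairs $(e,h)\in X_v$, with $e=uv$, for which $\ell_{r,h}(u)$ is defined and $H(\pi_e(\ell_{r,h}(u)))=r$. The density of $G_r$ is $Y_r$, so $\mathcal K_v$ meets $G_1\times\dots\times G_\gamma$. The corresponding type II test has a selected pair for every $r\in[\gamma]$. Its load is at least $\gamma$, a contradiction. □

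### 4.2. The scheduling instance

**Lemma 6.** *Let $\varepsilon_0=1/(96Q^9)$. From the system of Lemma 5 one can construct, in time $(|E|Q)^{O(1)}$, an instance on identical machines with distinct processing times that has the following properties.*

*(i) If the Label Cover value is $1$, then $MMC^*\le1$.*

*(ii) If the value is less than $1/(64\gamma^3)$, every schedule with $MMC(\sigma)<\gamma$ has $F(\sigma)>(1+\varepsilon_0)F^*$.*

**Proof.** Each job $j$ will have a number $c_j\in\{0,1\}$ and a set of *eligible* machines. Its cost is $c_j$ on an eligible machine and $\gamma$ on every other machine. Create one machine for each test.

*Gadgets.* For each variable $z$, create a machine $o_z$. For each $a\in\Sigma$, let $T_1,\dots,T_l$ be the tests containing $(z,a)$, and form the chain of machines
$$y_1,\ T_1,\ y_2,\ T_2,\ \dots,\ y_l,\ T_l,\ o_z,$$
where $y_1,\dots,y_l$ are new. No test contains $z$ twice, so the chains of $z$ share only $o_z$.

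For every machine of a chain except $o_z$, create a job *based* there. It is eligible for that machine and for the next one in the chain. Jobs based at the machines $y_1,\dots,y_l$ have $c_j=1$, and jobs based at tests have $c_j=0$. Add a *start job* with $c_j=0$, eligible for the first machine of each chain of $z$. This gadget has equally many jobs and machines.

Call a gadget *intact* in a schedule if its jobs occupy distinct eligible machines. In an intact gadget, the start job enters the chain of some label $a$. This forces every job based in that chain to move one step forward. Hence every test containing $(z,a)$ receives a job of cost one.

Conversely, for any $a$, we can shift its chain in this way and leave the other jobs at their bases. This placement uses every machine of the gadget once. The only tests that receive positive cost are those containing $(z,a)$.

*Ranks.* Each variable shares a test with at most $Q(Q-1)$ others. Color the variables greedily with $K=Q^2$ colors so that gadgets of the same color share no machine. Class $k\in[K]$ consists of the jobs of the gadgets of color $k$, together with one filler job for each machine outside these gadgets. A filler has $c_j=0$ and is eligible only for its own machine.

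Each class has exactly $m$ jobs, and $m\le2|E|Q+|E|Q^2\le3|E|Q^2$. Give the jobs of class $k$ distinct, equally spaced processing times in $[k,k+\varepsilon_0]$. The classes are then the ranks.

*Proof of (i).* Place the gadgets according to the labeling of Lemma 5(ii), and put the fillers on their own machines. Every machine receives one job of each rank, so $F=F^*$. The cost of a test machine equals its load. Every other machine receives one gadget job and otherwise only fillers. Thus all machine costs are at most one.

*Proof of (ii).* Suppose $MMC(\sigma)<\gamma$. Then every job is on an eligible machine. Label each variable whose gadget is intact by the chain that its start job enters. Each test has load at most the cost of its machine. By Lemma 5(iii), at least $|E|/(2Q)$ gadgets are not intact.

Each such gadget yields a pair $(i,k)$ for which machine $i$ has at least two jobs of class $k$. These pairs are distinct, because gadgets of the same color share no machine.

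Let $n_{ik}$ be the number of jobs of class at least $k$ on machine $i$. Its average over the machines is $\bar n_k=K-k+1$. By (1),
$$F(\sigma)\ge\sum_{i,k}\frac{n_{ik}(n_{ik}+1)}2=F_0+\frac12\sum_{i,k}(n_{ik}-\bar n_k)^2,$$
where $F_0=m\sum_{k=1}^K k(k+1)/2\le mK^3\le3|E|Q^8$.

For each pair found above, $n_{ik}-n_{i,k+1}\ge2$. Hence $n_{ik}\ne\bar n_k$ or $n_{i,k+1}\ne\bar n_{k+1}$, where $n_{i,K+1}=\bar n_{K+1}=0$. A nonzero square accounts for at most two pairs, so at least $|E|/(4Q)$ squares are nonzero. Therefore
$$F(\sigma)\ge F_0+\frac{|E|}{8Q}\ge(1+4\varepsilon_0)F_0.$$

A schedule with one job of each class on each machine shows that $F^*\le(1+\varepsilon_0)F_0$. Since $1+4\varepsilon_0>(1+\varepsilon_0)^2$, the claim follows. □

**Theorem 4.** *There is a constant $\xi>0$ with the following property. Unless P = NP, LEX$(\sum C_j,MMC)$ with arbitrary costs has no deterministic polynomial-time*

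*(a) $(1+\varepsilon,\ \xi\Lambda(1/\varepsilon))$-approximation, for any sufficiently small fixed $\varepsilon>0$; or*

*(b) $(1,\ \xi\Lambda(n))$-approximation.*

*This holds even on identical machines with distinct processing times. It also holds for randomized algorithms unless NP $\subseteq$ BPP.*

**Proof.** An $(\alpha,\beta)$-approximation with $\alpha\le1+\varepsilon_0$ and $\beta<\gamma$ distinguishes the two cases of Lemma 6. It suffices to compute $F^*$ and check whether the output has $MMC<\gamma$ and $F\le(1+\varepsilon_0)F^*$.

For (a), use (R1) with $s=1/(128\gamma^3)$. Then $d,q\le\gamma^{O(1)}$, so $1/\varepsilon_0\le\gamma^{C\gamma}$ for an absolute constant $C$. Let $\gamma$ be the largest power of two with $\gamma^{C\gamma}\le1/\varepsilon$. Then $\varepsilon\le\varepsilon_0$ and $\gamma=\Omega(\Lambda(1/\varepsilon))$.

For (b), use (R2), and let $\gamma$ be the largest power of two not exceeding $\Lambda(N)$. For large $N$ we have $(\ln N)^{-4}<1/(64\gamma^3)$ and $\gamma^\gamma\le N$. Hence the reduction takes polynomial time and $n\le N^{O(1)}$. It follows that $\gamma=\Omega(\Lambda(n))$. □

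**Corollary 2.** *Makespan minimization with eligibility restrictions and bag constraints is NP-hard to approximate within $\xi\Lambda(n)$, even with job sizes in $\{0,1\}$.*

**Proof.** In the instance used for Theorem 4(b), take the ranks as bags and the numbers $c_j$ as sizes. If the Label Cover value is $1$, the optimal makespan is at most one. In every feasible schedule all gadgets are intact. Thus, in the case of small value, Lemma 5(iii) shows that the makespan is at least $\gamma$. □

This bound is tight up to a constant factor for randomized algorithms, unless NP $\subseteq$ BPP. Indeed, the independent rounding in Step 2 of **A2** applies to arbitrary bags, and the same Chernoff bound gives the ratio $O(\Lambda(n))$.

## 5. Conclusions

Table 1 compares the results. With additive costs on identical machines, or with costs equal to processing times, a constant cost factor is compatible with an exactly optimal total completion time. With arbitrary costs, no polynomial-time algorithm achieves this unless NP $\subseteq$ BPP. Any fixed tolerance $\varepsilon$ restores a constant factor, and the factor grows only logarithmically in $1/\varepsilon$.

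**Table 1.** Ratios for LEX$(\sum C_j,MMC)$. In the last three rows the algorithms are randomized, $\varepsilon$ is small and fixed, and the lower bounds assume NP $\not\subseteq$ BPP.

| Machines | Costs | $\alpha$ | $\beta$ | Source |
|---|---|---|---|---|
| Identical | additive | $1$ | $2-1/m$ | Lee et al. (2014) |
| Identical | additive | $1$ | $1+\varepsilon$ | Li (2026) |
| Unrelated | $c_{ij}=p_{ij}$ | $1$ | $2$ | Shmoys and Tardos (1993) |
| Unrelated | arbitrary | $1+\varepsilon$ | $O(\log(1/\varepsilon))$ and $\Omega(\Lambda(1/\varepsilon))$ | Corollary 1, Theorem 4 |
| Identical, distinct $p_j$ | arbitrary | $1+\varepsilon$ | $\Theta(\Lambda(1/\varepsilon))$ | Theorems 3 and 4 |
| Identical, distinct $p_j$ | arbitrary | $1$ | $\Theta(\Lambda(n))$ | Theorems 3 and 4 |

We have not closed the gap of order $\log\log(1/\varepsilon)$ for unrelated machines, or for identical machines with ties in the processing times. In these cases a job need not have a fixed rank, so the independent rounding of Section 3.3 does not apply. We also leave open whether Algorithm **A1** can be made deterministic.

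## Appendix A. Procedure for solving the patch program

Let $\Delta=1$. The dual of (3) has a variable $z_0\ge0$, a variable $z_i\ge0$ for each budget, and a constraint
$$z_0+\sum_iz_ia_i(P)\ge g_N(P)$$
for each patch of open edges. By the ellipsoid method (Grötschel, Lovász, & Schrijver, 1988), an optimal solution of (3) can be found with polynomially many calls to a separation routine for the dual. It therefore suffices to maximize $g_N(P)-\sum_iz_ia_i(P)$ over these patches.

Put $w'(e)=w(e)-\sum_iz_ia_i(e)$. Let $\omega(u,v)$ be the weight of the set of edges of $N$ that cover $u$ or $v$. For a patch $P=\{u_1v_1,\dots,u_sv_s\}$, the quantity to be maximized is
$$\sum_{t=1}^sw'(u_tv_t)-\sum_{t=1}^{s-1}w(v_tu_{t+1})-\omega(u_1,v_s).\tag{4}$$

We use color coding (Alon, Yuster, & Zwick, 1995). In time $2^{O(L)}|I|^{O(1)}$ one can list colorings of the vertices and budgets with $3L$ colors such that every set of at most $3L$ objects receives distinct colors in some coloring.

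For each coloring, run a dynamic program over sequences $u_1v_1,\dots,u_tv_t$ with $t\le L$. A state records:

- the vertices $u_1$ and $v_t$;
- the set of colors of the $2t$ vertices, which must all be different;
- for each color, the sum of $\lfloor La_i(e)\rfloor$ over the chosen edges $e$ and the budgets $i$ of that color, which must be at most $L$.

The initial states correspond to single open edges, in either direction. A transition follows the edge of $N$ at $v_t$ to $u_{t+1}$ and adds an open edge $u_{t+1}v_{t+1}$. For each state, keep a sequence that maximizes the first two terms of (4). The last term depends only on the state.

Every sequence produced is a patch, because its vertices are distinct and the bounds on the colors imply (2). Conversely, a patch involves at most $2L$ vertices and $L$ budgets. It is therefore an admissible sequence under a coloring that gives these objects distinct colors. Hence the best result over all states and colorings maximizes (4).

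There are at most $\nu^2\,2^{3L}(L+1)^{3L}$ states for each coloring. The total running time is $2^{O(L\log L)}|I|^{O(1)}$, as stated in Theorem 1.
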